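\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Obstructions to concentration of the spectral distribution]
{Two obstructions to concentration of the empirical spectral distribution of random matrices with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20}
\keywords{empirical spectral distribution, dependency graph, Lindeberg condition, heavy tails}

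\begin{document}

\begin{abstract}
Polaczyk proved that, under a Lindeberg-type condition, the spectral measure of an $n\times n$ Hermitian matrix concentrates if the entries split into independent blocks of size $o(n^2)$. We establish two limits on improvements of this theorem.

First, blocks cannot be replaced by a dependency graph. We construct matrices whose entries have bounded moments and a dependency graph of degree $O(n^{5/3}\log^{2/3}n)$, and whose spectral measure has a random limit. The example is a mixture of two block models with a common partition. For such mixtures, with uniformly integrable squared entries, degree and block size $o(n^{5/3})$ imply concentration.

Second, for any prescribed law of the entries, a truncated Lindeberg condition is necessary for all block models to concentrate. This yields the exact admissible block size for every law of infinite variance in the domain of attraction of the Gaussian distribution, answering a question of Polaczyk.
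\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

All random matrices in this paper are real, symmetric and of size $n\times n$. We identify such a matrix $X$ with the family $(X_a)_{a\in\Lambda_n}$, where $\Lambda_n=\{(i,j):1\le i\le j\le n\}$ is the set of \emph{positions}, and we put $X_A=(X_a)_{a\in A}$ for $A\subset\Lambda_n$. The operator and Hilbert--Schmidt norms are written $\norm{\cdot}$ and $\norm{\cdot}_{HS}$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $X$, its empirical spectral distribution (ESD) is
\[
 L_n^X=\frac1n\sum_{i=1}^n\delta_{\lambda_i}.
\]
Weak convergence in probability is denoted by $\Rightarrow_\p$. We call a sequence of random matrices $H_n$ \emph{concentrated} if
\[
 \Var\int f\,dL_n^{H_n}\to0\qquad\text{for every }f\in C_c(\R).
\]
When the measures $\E L_n^{H_n}$ are tight, this means that the distance between $L_n^{H_n}$ and $\E L_n^{H_n}$ tends to zero in probability, in any metric for weak convergence \cite[Proposition 2.8]{Pol}.

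For independent entries, concentration inequalities for the ESD go back to Guionnet and Zeitouni \cite{GZ}, and concentration in fact requires no moment assumptions \cite{GL,BCC}. Kemp and Zimmermann \cite{KZ} allowed arbitrary dependence inside independent blocks of size $o(\log n)$, and Polaczyk \cite{Pol} raised the size to the optimal $o(n^2)$. Finer spectral information is available under decay of correlations (see e.g.\ \cite{EKS,BDM}).

We consider two questions suggested by \cite{Pol}. Does one really need a partition into blocks, or is it enough that each entry depends on $o(n^2)$ others? And for entries of infinite variance, where the block size allowed in \cite{Pol} falls to $O(n)$, is this loss real? The second question is raised in \cite{Pol} after Proposition 3.3. We answer both by constructing examples.

The results are stated in Section~\ref{S:Main}. Section~\ref{S:Ex} specializes them to bounded, heavy tailed and sparse entries. Section~\ref{S:Aux} collects the tools, and Section~\ref{S:Proofs} contains the proofs.

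\section{Main results}\label{S:Main}

\begin{defn}
We write $X\in\mathcal S(d)$ if $\Lambda_n$ has a partition into blocks $P_1,\dots,P_m$, each with at most $d$ elements, such that $X_{P_1},\dots,X_{P_m}$ are independent.
\end{defn}

In \cite{Pol} all $n^2$ entries are partitioned. This changes $d$ by a factor of at most two, which plays no role below. We always assume $1\le d_n\le n^2$. The theorem whose limits we explore is the following.

\begin{thm}[\cite{Pol}, Theorems 2.5 and 2.12]\label{T:Pol}
Let $H_n\in\mathcal S(d_n)$ with $d_n=o(n^2)$. If for every $\eps>0$
\[
 \frac1n\sum_{i,j=1}^n (H_n)_{ij}^2\,\I{|(H_n)_{ij}|>\eps\sqrt{n/d_n}}\to_\p0,
\]
then $H_n$ is concentrated. This applies in particular to $H_n=X_n/\sqrt n$ when the squared entries of the matrices $X_n$ form a uniformly integrable family.
\end{thm}

The standard way to say that each variable depends on few others, without imposing a partition, is through a dependency graph (see e.g.\ \cite{Jan}).

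\begin{defn}
A graph $\Gamma$ on $\Lambda_n$ is a dependency graph for $X$ if $X_A$ and $X_B$ are independent whenever $A,B\subset\Lambda_n$ are disjoint and no edge joins $A$ to $B$. We write $X\in\mathcal D(d)$ if $X$ has a dependency graph with all degrees smaller than $d$.
\end{defn}

Thus $\mathcal S(d)$ is the part of $\mathcal D(d)$ in which the graph can be taken to be a disjoint union of cliques. For averages of entries the two classes behave alike: if $X\in\mathcal D(d)$ and $|g|\le1$, then $n^{-2}\sum_a g(X_a)$ has variance at most $d/n^2$. We show that they differ for the spectrum, even among matrices that become block models after conditioning on a single random sign.

\begin{defn}
We write $X\in\mathcal S_R(d)$ if there are a random variable $\theta$ with at most $R$ values and a partition of $\Lambda_n$ into blocks $P_r$ of size at most $d$, such that the vectors $X_{P_r}$ are conditionally independent given $\theta$.
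\end{defn}

Our first main result is the following.

\begin{thm}\label{T:graph}
There exist random matrices $X_n$, a uniform random sign $\theta$, distinct symmetric probability measures $\mu_{+},\mu_{-}$ and a sequence
\[
 d_n=O\big(n^{5/3}\log^{2/3}n\big)
\]
with the following properties.
\begin{enumerate}[label=\roman*)]
\item $X_n\in\mathcal D(d_n)$ and $X_n\in\mathcal S_2(d_n)$.
\item For each $n$ the variables $(X_n)_a$, $a\in\Lambda_n$, are identically distributed, symmetric and uncorrelated. Moreover $\sup_n\E|(X_n)_{11}|^j<\infty$ for every $j\geq1$.
\item $L_n^{X_n/\sqrt n}\Rightarrow_\p\mu_\theta$.
\end{enumerate}
In particular $X_n/\sqrt n$ is not concentrated.
\end{thm}

No example of this kind has a smaller exponent.

\begin{thm}\label{T:converse}
Let $X_n\in\mathcal D(d_n)$ and $X_n\in\mathcal S_{R_n}(d_n)$, and assume that the squared entries of the matrices $X_n$ are uniformly integrable. If
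\[
 R_n\,d_n\max\big(1,\sqrt{d_n/n}\big)=o(n^2),
\]
then $X_n/\sqrt n$ is concentrated. For bounded $R_n$ the condition reads $d_n=o(n^{5/3})$.
\end{thm}

\begin{rk}
The exponent comes from comparing two scales. Asymptotically, the ESD of a block model with $d\gg n$ depends only on the joint laws of about $\sqrt{d/n}$ entries at a time. On the other hand, a dependency graph of degree $d$ is compatible with a global random sign if the sign is independent of every set of about $(n^2/d)\log n$ entries. Up to the logarithm, the scales meet at $d=n^{5/3}$. We do not know whether $5/3$ is also the critical exponent for the whole class $\mathcal D(d_n)$, without the mixture assumption.
\end{rk}

We now return to block models and prescribe the law of the entries. Adding a constant to all entries is a perturbation of rank one, so we may assume that zero is a median. Our second main result is a converse to Theorem~\ref{T:Pol}, in the spirit of Feller's converse to Lindeberg's theorem.

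\begin{thm}\label{T:Lind}
Let $x_n$ be real random variables having $0$ as a median, and put $y_n=\min(|x_n|,1)$. Consider the condition
\begin{equation}\label{eq:L}
 \forall_{\eps>0}\qquad n\,\E\, y_n^2\,\I{y_n>\eps\sqrt{n/d_n}}\to0 .
\end{equation}
\begin{enumerate}[label=\roman*)]
\item If \eqref{eq:L} fails, then some sequence $H_n\in\mathcal S(d_n)$, with all entries of $H_n$ distributed as $x_n$, is not concentrated.
\item If \eqref{eq:L} holds and $\sup_n n\E y_n^2<\infty$, then every such sequence is concentrated.
\end{enumerate}
\end{thm}

The substance is part i), which makes no assumption on the tails. Part ii) is a variant of Theorem~\ref{T:Pol} that tolerates large entries.

\section{Consequences and examples}\label{S:Ex}

\subsection{Bounded entries and singular values}
In \cite{Pol}, Theorem~\ref{T:Pol} serves to upgrade convergence of $\E L_n$ to convergence in probability. For dependency graphs such an upgrade is false, since in Theorem~\ref{T:graph} the expected ESD converges to $(\mu_++\mu_-)/2$. As $\mu_+$ and $\mu_-$ are symmetric and distinct, the distribution of singular values has a random limit as well. Hence \cite[Theorem 2.10]{Pol} does not extend to dependency graphs either. The phenomenon is not caused by unbounded entries.

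\begin{cor}\label{C:bounded}
There are matrices $X_n\in\mathcal D(d_n)$, with $d_n=O(n^{5/3}\log^{2/3}n)$ and with identically distributed symmetric entries in $[-1,1]$, such that $X_n/\sqrt n$ is not concentrated.
\end{cor}

\subsection{The domain of attraction of the Gaussian distribution}
Let $x$ be a centered variable of infinite variance in this domain, so that $l(t)=\E x^2\I{|x|\le t}$ is slowly varying and unbounded. Let $b_n\to\infty$ satisfy $nl(b_n)/b_n^2\to1$, which determines $b_n$ up to asymptotic equivalence. Call $(d_n)$ \emph{admissible for $x$} if $X_n/b_n$ is concentrated for every sequence $X_n\in\mathcal S(d_n)$ whose entries are distributed as $x$. By \cite[Proposition 3.3]{Pol}, every $d_n=O(n)$ is admissible. We determine all admissible sequences.

\begin{cor}\label{C:heavy}
For $x$ as above, $(d_n)$ is admissible if and only if
\begin{equation}\label{eq:heavy}
 \liminf_{n\to\infty}\frac{l\big(b_n\sqrt{n/d_n}\big)}{l(b_n)}\ge1 .
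\end{equation}
A sequence $(d_n)$ is admissible for all such $x$ if and only if $d_n=O(n)$.
\end{cor}

So the bound $O(n)$ is optimal for the class of laws as a whole. It is never optimal for a single law, because by slow variation \eqref{eq:heavy} holds whenever $d_n/n\to\infty$ slowly enough.

For instance, suppose $\p(|x|>t)\sim ct^{-2}$, as for Student's law with two degrees of freedom. Then $l(t)\sim2c\log t$, and $(d_n)$ is admissible exactly when $d_n\le n^{1+o(1)}$. If instead $l(t)\sim\log\log t$, then $d_n=n^{2-\eps}$ is admissible for every $\eps\in(0,1)$.

\subsection{L\'evy matrices and sparse graphs}
Let $x_n=n^{-1/\alpha}x$, where $x$ is symmetric and $\p(|x|>t)\sim t^{-\alpha}$ with $0<\alpha<2$. Then $n\E y_n^2$ is bounded and $n\p(y_n=1)\to1$. By Theorem~\ref{T:Lind}, all block models with these entries are concentrated if and only if $d_n=o(n)$.

Similarly, take Bernoulli entries with parameter $p_n\in[1/n,1/2]$, divided by $\sqrt{np_n}$. The exact condition is then $d_n=o(n^2p_n)$.

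\section{Auxiliary lemmas, facts and definitions}\label{S:Aux}

For $z$ with $\eta=\operatorname{Im}z>0$ we put $F_z(H)=\frac1n\tr(H-z)^{-1}$. By uniform approximation, concentration can be tested on smooth compactly supported functions, or on the statistics $F_z$. Constants $C_z$ depend only on $z$. The next lemma records standard consequences of the Hoffman--Wielandt and rank inequalities.

\begin{lemma}[see \cite{BS}, Appendix A]\label{L:pert}
For symmetric matrices $A,B$, the quantity $|\int f\,dL_n^A-\int f\,dL_n^B|$ is at most $\norm{A-B}_{HS}/\sqrt n$ if $f$ is $1$-Lipschitz, and at most $\rank(A-B)/n$ if $f$ has total variation at most $1$.
\end{lemma}

We use the Marchenko--Pastur theorem in its original, deformed form.

\begin{thm}[\cite{MP}; see also \cite{PP}, Section 1]\label{T:MP}
Let $A_n$ be deterministic symmetric matrices whose ESDs converge weakly to a probability measure with Stieltjes transform $m_0$. Let $t_r$ have law $\nu$ and let $u_r$ be uniform on the unit sphere of $\R^n$, all independent. If $K_n/n\to1$, then the ESD of $A_n+\sum_{r\le K_n}t_ru_ru_r^T$ converges weakly in probability to a deterministic probability measure. Its Stieltjes transform $m$ is determined by
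\[
 m(z)=m_0\Big(z-\int\frac{t\,\nu(dt)}{1+tm(z)}\Big).
\]
\end{thm}

The following property of random graphs is well known.

\begin{lemma}\label{L:graph}
Let $N\ge2$ and $3\log N\le k\le N$ be integers. There is a graph on $N$ vertices, with degrees at most $9N\log N/k$, in which any two disjoint sets of size $k$ are joined by an edge.
\end{lemma}

\begin{proof}
Include each edge independently with probability $p=3\log N/k$. The probability that some two disjoint $k$-sets are not joined is at most $N^{2k}e^{-pk^2}=N^{-k}$. By Chernoff's bound, the probability that some degree exceeds $3pN$ is at most $Ne^{-pN}\le N^{-2}$. The sum of these is less than one.
\end{proof}

The next lemma uses Lindeberg's replacement method, as applied to spectral measures in \cite{Cha}, with a Taylor expansion of high order.

\begin{lemma}\label{L:compare}
Let $H,H'\in\mathcal S(d)$ have the same partition and entries bounded by $n^{-1/2}$. Suppose that within each block their mixed moments of order at most $k$ agree, where $k\ge1$. Then for $u\in\R$,
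\[
 \Big|\E\frac1n\tr e^{iuH}-\E\frac1n\tr e^{iuH'}\Big|\le\frac{2|u|^{k+1}}{(k+1)!}\Big(\frac{2d}{n}\Big)^{(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Let $A,B$ be symmetric. By Duhamel's formula, the $j$th derivative of $t\mapsto e^{iu(A+tB)}$ equals $(iu)^j$ times an average of products $U_0BU_1\cdots BU_j$ with unitary $U_0,\dots,U_j$. For $j\ge2$ its trace is therefore at most $|u|^j\norm B_{HS}^j$ in modulus. Hence $\tr e^{iu(A+B)}$ is a polynomial of degree at most $k$ in the entries of $B$, with coefficients depending on $A$, up to an error of at most $|u|^{k+1}\norm B_{HS}^{k+1}/(k+1)!$.

Take $H,H'$ independent, and write $H=\sum_r B_r$ and $H'=\sum_r B_r'$ according to the blocks. Replace $B_r$ by $B_r'$ one index at a time. At each step the polynomial parts have equal expectations. The errors add up to the stated bound, because $\norm{B_r}_{HS}^2\le2d/n$ and $\sum_r\norm{B_r}_{HS}^2\le n$, and likewise for $B'_r$.
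\end{proof}

\begin{lemma}\label{L:var}
Let $H$ have independent blocks $P_r$. Put $w_r=\frac1n\sum_{a\in P_r}\min(H_a^2,1)$ and $S=\sum_r\E\min(w_r,1)^2$. Then $\Var F_z(H)\le C_z(S+\sqrt S)$.
\end{lemma}

\begin{proof}
Let $H^{(r)}$ be obtained by resampling the block $P_r$, let $w_r'$ be the new value of $w_r$, and set $\omega_r=w_r+w_r'$. Write $H^{(r)}-H=\Delta+\Delta'$, where $\Delta$ collects the positions at which both the old and the new entry have modulus at most $1$. Then $\norm\Delta_{HS}^2\le4n\omega_r$ and $\rank\Delta'\le2n\omega_r$. With $G=(H-z)^{-1}$, the resolvent identity and Lemma~\ref{L:pert} give
\[
 |F_z(H^{(r)})-F_z(H)|\le\frac1n|\tr G^2\Delta|+C_z\omega_r\le2g_r\sqrt{\omega_r}+C_z\omega_r .
\]
Here $g_r^2=\frac2n\sum_{a\in P_r}|(G^2)_a|^2$, so that $\sum_r g_r^2\le2\eta^{-4}$.

Put $\bar\omega_r=\min(\omega_r,1)$. Since $|F_z|\le1/\eta$, the square of the left-hand side is at most $C_z(g_r^2\bar\omega_r+\bar\omega_r^2)$. The Efron--Stein inequality yields
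\[
 \Var F_z(H)\le C_z\,\E\Big(\max_r\bar\omega_r+\sum_r\bar\omega_r^2\Big).
\]
It remains to note that $\E\sum_r\bar\omega_r^2\le4S$, and hence $\E\max_r\bar\omega_r\le2\sqrt S$.
\end{proof}

\section{Proofs}\label{S:Proofs}

\subsection*{Proofs of Theorem \ref{T:graph} and Corollary \ref{C:bounded}}

We build two block models with different limiting spectra, in which any $k\asymp(n\log n)^{1/3}$ entries have exactly the same joint law. In the terminology of \cite{BIVW}, the models are $k$-wise indistinguishable. The sign $\theta$ chooses between them, and Lemma~\ref{L:graph} supplies the dependency graph. The construction starts from the classical fact that distinct characteristic functions can agree on an interval (see \cite[Section XV.2]{Fel}).

\begin{proof}[Proof of Theorem \ref{T:graph}]
It suffices to define $X=X_n$ for large $n$.

\medskip\noindent\emph{Step 1. Two laws on the line.}
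Let $\phi$ be an even probability density with all moments finite, whose characteristic function $\widehat\phi$ vanishes outside $(-1,1)$. One may take a multiple of $|\widehat\psi|^2$, where $\psi\ne0$ is smooth, real, even and supported in $[-\frac12,\frac12]$. Put $\sigma^2=\int t^2\phi(t)\,dt$ and
\[
 \nu_\theta(dt)=(1+\theta\cos2t)\,\phi(t)\,dt,\qquad\theta=\pm1 .
\]
Since $\widehat\nu_\theta(u)=\widehat\phi(u)+\frac\theta2\big(\widehat\phi(u-2)+\widehat\phi(u+2)\big)$, we have
\begin{equation}\label{eq:agree}
 \widehat\nu_+(u)=\widehat\nu_-(u)=\widehat\phi(u)\qquad\text{for }|u|\le1 .
\end{equation}
Thus $\nu_+$ and $\nu_-$ are distinct symmetric probability measures with the same moments as $\phi$.

\medskip\noindent\emph{Step 2. The matrix.}
Let $q$ be a power of two with $q\asymp n^{1/6}\log^{-1/3}n$, and put
\[
 s=q\lfloor n/q^2\rfloor\sim n/q,\qquad k=\lfloor s/\sqrt n\rfloor\asymp(n\log n)^{1/3}.
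\]
Choose $q^2$ disjoint subsets of $\{1,\dots,n\}$ of size $\lfloor n/q^2\rfloor$, called groups, and label them by the points of the affine plane $\mathbb F_q^2$. Fewer than $q^2$ indices are left over.

For each of the $q(q+1)$ lines $\ell$, let $B_\ell$ be the union of the groups on $\ell$, so that $|B_\ell|=s$. Let $P_\ell$ be the set of positions $(i,j)$ such that $i,j\in B_\ell$ lie in different groups. Two points determine a line, so the sets $P_\ell$ are disjoint. Positions in their union are called \emph{regular}. There are at most $n^2/q^2+nq^2$ other positions.

Let $v$ be the random unit vector with coordinates $v(i)=s^{-1/2}\xi_i\I{i\in B_\ell}$, where $\ell$ is a uniform line and the $\xi_i$ are independent uniform signs. Conditionally on $\theta$, take the following independent objects:
\begin{itemize}
\item a Poisson variable $K$ with mean $n$;
\item copies $v_1,v_2,\dots$ of $v$, and variables $t_1,t_2,\dots$ with law $\nu_\theta$;
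\item a symmetric matrix $W$ whose entries $W_a$, $a\in\Lambda_n$, are i.i.d.\ with density $\phi$.
\end{itemize}
Define
\[
 Z=\sqrt n\sum_{r=1}^K t_rv_rv_r^T,\qquad X_a=Z_a+W_a\quad\text{for regular }a .
\]
Given $\theta$, all regular entries have the same law. We fill the remaining positions with copies of that law, conditionally independent of each other and of everything else.

Only the terms whose line is $\ell$ contribute to $Z_{P_\ell}$. By Poisson splitting, given $\theta$, the collections of terms belonging to different lines are independent, and each has a Poisson number of terms with mean $\tau=n/(q(q+1))$. Hence $X\in\mathcal S_2(s^2)$, the blocks being the sets $P_\ell$ and singletons.

Given $\theta$, the entries are symmetric. They are uncorrelated because $\E\xi_i\xi_j\xi_{i'}\xi_{j'}=0$ for distinct regular positions $(i,j)$ and $(i',j')$. For regular $a$, the variable $Z_a$ is centered and compound Poisson. For $j\ge2$ its $j$th cumulant has modulus at most $\tau(\sqrt n/s)^j\int|t|^jd\nu_\theta$. This is bounded in $n$, since $\tau n/s^2\to1$ and $\sqrt n\le s$. This proves ii).

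\medskip\noindent\emph{Step 3. Any $k$ entries are independent of $\theta$.}
Let $A\subset P_\ell$ with $|A|\le k$, and let $u\in\R^A$. The compound Poisson formula gives
\[
 \E\big[e^{i\langle u,X_A\rangle}\,\big|\,\theta\big]
 =\prod_{a\in A}\widehat\phi(u_a)\cdot
 \exp\bigg(\tau\,\E_\xi\Big[\widehat\nu_\theta\Big(\frac{\sqrt n}{s}\sum_{(i,j)\in A}u_{ij}\xi_i\xi_j\Big)-1\Big]\bigg).
\]
If some $|u_a|\ge1$, the product vanishes. Otherwise the argument of $\widehat\nu_\theta$ has modulus at most $k\sqrt n/s\le1$, and \eqref{eq:agree} applies. In both cases the expression does not depend on $\theta$. By conditional independence of the blocks, $X_A$ is independent of $\theta$ for every $A\subset\Lambda_n$ with $|A|\le k$.

\medskip\noindent\emph{Step 4. The dependency graph.}
Take the graph of Lemma~\ref{L:graph} on $\Lambda_n$, and add all edges inside each $P_\ell$. The degrees of the resulting graph $\Gamma$ are
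\[
 O\big(s^2+n^2k^{-1}\log n\big)=O\big(n^{5/3}\log^{2/3}n\big).
\]
Let $A,B$ be disjoint sets not joined by an edge. No block meets both, so $X_A$ and $X_B$ are conditionally independent given $\theta$. Moreover one of the sets, say $A$, has fewer than $k$ elements. For bounded measurable $g,h$, Step 3 gives
\[
 \E\, g(X_A)h(X_B)=\E\big[\E(g(X_A)\mid\theta)\,\E(h(X_B)\mid\theta)\big]=\E g(X_A)\,\E h(X_B).
\]
So $\Gamma$ is a dependency graph, which proves i).

\medskip\noindent\emph{Step 5. The limiting spectrum.}
We work conditionally on $\theta$. For every position,
\[
 \E Z_{ij}^2=\frac{n^2\sigma^2}{s^2}\,\p(i,j\in B_\ell)=O(q).
\]
Since $X$ and $Z+W$ differ only at non-regular positions,
\[
 \E\norm{X-Z-W}_{HS}^2=O(n^2/q+nq^3)=o(n^2).
\]
By Lemma~\ref{L:pert}, it is enough to find the limiting ESD of $Y=W/\sqrt n+\sum_{r\le K}t_rv_rv_r^T$.

We first check that, uniformly over complex symmetric matrices $M$ with $\norm M\le1$,
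\begin{equation}\label{eq:quad}
 \E\Big|v^TMv-\frac1n\tr M\Big|\to0 .
\end{equation}
The off-diagonal part of $v^TMv$ has mean square at most $2/s$. The diagonal part equals $q^{-1}\sum_{p\in\ell}m_p$, where $m_p$ is the average of $M_{ii}$ over the group labelled $p$. The mean $\bar m$ of all the $m_p$ is within $2q^2/n$ of $\frac1n\tr M$. A uniform line contains a given point with probability $1/q$, and two given points with probability $1/(q(q+1))$. Therefore
\[
 \E\Big|\frac1q\sum_{p\in\ell}(m_p-\bar m)\Big|^2
 =\frac1{q^2}\Big(\frac1q-\frac1{q(q+1)}\Big)\sum_p|m_p-\bar m|^2\le\frac1{q+1}.
\]
This proves \eqref{eq:quad}. The same property is standard for a uniform unit vector.

Let $Y'$ be obtained from $Y$ by replacing the $v_r$ with independent uniform unit vectors $u_r$. For a symmetric matrix $A$, its resolvent $G=(A-z)^{-1}$, a real $t$ and a unit vector $v$, we have
\[
 nF_z(A+tvv^T)-nF_z(A)=-\frac{t\,v^TG^2v}{1+t\,v^TGv}.
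\]
This has modulus at most $1/\eta$, because $|v^TG^2v|\le\eta^{-1}\operatorname{Im}v^TGv$. In addition,
\[
 |1+t\,v^TGv|^{-1}=\big|1-t\,v^T(A+tvv^T-z)^{-1}v\big|\le1+|t|/\eta .
\]
It follows that for unit vectors $u,v$,
\[
 n\big|F_z(A+tvv^T)-F_z(A+tuu^T)\big|\le C_z(1+t^2)\sum_{j=1}^2\big|v^TG^jv-u^TG^ju\big| .
\]
Replace the vectors one at a time. At each step $A$ and $t_r$ are independent of $(u_r,v_r)$. Using \eqref{eq:quad} and $\E K=n$, we obtain $\E|F_z(Y)-F_z(Y')|\to0$.

By Wigner's theorem, the ESD of $W/\sqrt n$ converges in probability to the semicircle law of variance $\sigma^2$, whose Stieltjes transform satisfies $z=-1/m_0(z)-\sigma^2m_0(z)$. Also $K/n\to_\p1$. Apply Theorem~\ref{T:MP} conditionally on $W$ and $K$, along subsequences on which these two convergences hold almost surely. We conclude that the ESD of $Y'$, and hence that of $X/\sqrt n$, converges in probability to a probability measure $\mu_\theta$ whose Stieltjes transform $m$ satisfies
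\begin{equation}\label{eq:limit}
 z=-\frac1{m(z)}-\sigma^2m(z)+\int\frac{t\,\nu_\theta(dt)}{1+tm(z)} .
\end{equation}
The measure $\mu_\theta$ is symmetric, because $X$ and $-X$ have the same conditional law.

Finally, suppose that $\mu_+=\mu_-$. By \eqref{eq:limit}, the function
\[
 t\mapsto\frac t{1+tw}=\frac1w-\frac1{w^2}\cdot\frac1{t+1/w}
\]
has the same integral under $\nu_+$ and $\nu_-$ for all $w$ in the range of $m$, which is an open subset of the upper half-plane. The Stieltjes transforms of $\nu_+$ and $\nu_-$ then agree on an open set. This gives $\nu_+=\nu_-$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:bounded}]
Take $X_n$ from Theorem~\ref{T:graph}, and choose a $1$-Lipschitz $f\in C_c(\R)$ with $\int f\,d\mu_+\ne\int f\,d\mu_-$. The standard deviation of $\int f\,dL_n^{X_n/\sqrt n}$ converges to some $c>0$.

Replace by zero all entries of modulus larger than $T$. This preserves the dependency graph. By Lemma~\ref{L:pert} and the bound on fourth moments, it changes the integral by $O(1/T)$ in $L^2$, uniformly in $n$. Fix $T$ so that this change is less than $c/2$, and divide the resulting matrices by $T$.
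\end{proof}

\subsection*{Proof of Theorem \ref{T:converse}}

\begin{proof}
Entrywise truncation preserves both assumptions on dependence. By uniform integrability, Lemma~\ref{L:pert} and rescaling, we may therefore assume that all entries lie in $[-1,1]$. We drop the index $n$ and choose integers $k=k_n$ with
\begin{equation}\label{eq:k}
 \frac{k}{\max(1,\sqrt{d/n})}\to\infty,\qquad Rkd=o(n^2).
\end{equation}
Let $\Gamma$ be the dependency graph, and let $\theta$ be the mixing variable.

By a monomial we mean a product of at least one and at most $k$ entries from a single block, with repetitions allowed. For a monomial $M$ put $e_M=\E(M\mid\theta)-\E M$. These are functions of $\theta$, so their linear span has a basis $e_{M_1},\dots,e_{M_j}$ with $j\le R$.

Let $D\subset\Lambda_n$ consist of the blocks containing $M_1,\dots,M_j$, together with all $\Gamma$-neighbours of the positions occurring in these monomials. Then $|D|\le R(k+1)d=o(n^2)$. Let $\widetilde X$ be the matrix $X$ with the entries in $D$ replaced by zero. By Lemma~\ref{L:pert}, it suffices to show that $\widetilde X/\sqrt n$ is concentrated.

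Let $M$ be a monomial with no position in $D$. For each $i$, the variables $M$ and $M_i$ are independent, because their sets of positions are disjoint and not joined in $\Gamma$. They are also conditionally independent given $\theta$, because they come from different blocks. Hence
\[
 \E\, e_Me_{M_i}=\Cov(M,M_i)=0\qquad(i=1,\dots,j).
\]
Since $e_M$ lies in the span of the $e_{M_i}$, it follows that $e_M=0$.

Thus any two conditional laws of $\widetilde X/\sqrt n$ given $\theta$ satisfy the assumptions of Lemma~\ref{L:compare}. The bound in that lemma is at most
\[
 2u^2\Big(\frac{e|u|\sqrt{2d/n}}{k-1}\Big)^{k-1},
\]
which tends to zero for each $u$ by \eqref{eq:k}.

Let $f$ be smooth and compactly supported. By Fourier inversion and dominated convergence, the conditional means of $\int f\,dL_n^{\widetilde X/\sqrt n}$ given $\theta$ differ from one another by $o(1)$, uniformly in the values of $\theta$. The conditional variances also tend to zero uniformly. To see this, apply Theorem~\ref{T:Pol} to the conditional law with the largest variance for each $n$. The law of total variance completes the proof.
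\end{proof}

\subsection*{Proofs of Theorem \ref{T:Lind} and Corollary \ref{C:heavy}}

\begin{proof}[Proof of Theorem \ref{T:Lind} i)]
We gather the large values of $x_n$ in a few randomly chosen blocks. In each of them a fair coin arranges these values either in a pattern of low rank or in a Hadamard pattern. A symmetry between pairs of rows keeps the rest of the matrix from masking the difference.

Since \eqref{eq:L} fails, there is $\eps\in(0,1)$ such that for infinitely many $n$,
\[
 n\,\E\, y_n^2\I{y_n>\delta}\ge\eps,\qquad\text{where }\delta=\eps\sqrt{n/d},\quad d=d_n .
\]
Fix such an $n$, sufficiently large. For all other $n$ we take i.i.d.\ entries. Necessarily $\delta<1$, so $d>\eps^2n$.

\medskip\noindent\emph{Step 1. Parameters.}
Let $\mu$ be the law of $x_n$ and put $\rho(a,b)=\min(|a-b|,1)$. Let $\lambda$ be the restriction of $\mu\otimes\mu$ to $\{\rho>\delta\}$. The measure $\lambda$ is invariant under exchange of the coordinates, and its marginal $\lambda_1$ satisfies $\lambda_1\le\mu$. Since $0$ is a median, $\mu\{b:|a-b|\ge|a|\}\ge1/2$ for every $a$. Hence
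\[
 \int\rho^2\,d\lambda\ge\frac{\eps}{2n}.
\]

Choose powers of two $p\in(n/8,n/4]$ and $h\in(\eps^2n/16,\eps^2n/8]$. Let $g$ be the largest power of two not exceeding $\min(h,d/(4h))$. From $\eps^2n<d\le n^2$ we get
\[
 2\le g\le h\le p,\qquad 4gh\le d,\qquad g\ge\frac{\eps^2d}{32n}.
\]
In particular $g\delta^2\ge\gamma:=\eps^4/32$.

On $\{\rho>\delta\}$, let $w=w(a,b)$ be the least power of two such that $w\ge2$ and $w\rho^2\ge\gamma$. Then $w\le g$ and $w\rho^2\le2$. With $K=p^2/(gh)\ge n/(8g)$, we obtain
\[
 J:=\int\frac gw\,d\lambda\ge\frac{g\eps}{4n}\ge\frac{\eps}{32K}.
\]
Put $\alpha=\eps/(64K)$ and $\beta=\alpha/J$, so that $\beta\le1/2$.

\medskip\noindent\emph{Step 2. The matrix.}
Split $\{1,\dots,n\}$ into pairs, with one singleton if $n$ is odd. A \emph{cell} is a product of two of these sets, identified with its transpose. Select $2p$ distinct pairs $U_0,\dots,U_{p-1},V_0,\dots,V_{p-1}$. For $0\le i,j<p$, let $i\oplus j$ be the bitwise sum modulo two and let $\langle i,j\rangle$ be the inner product of the binary expansions.

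For dyadic intervals $I,Q\subset\{0,\dots,p-1\}$ of lengths $h$ and $g$ respectively, form a \emph{large block} from the cells $U_i\times V_j$ with $i\in I$ and $i\oplus j\in Q$. There are $K$ large blocks. They are disjoint, and each has $4gh\le d$ positions. Every other cell is a block by itself, and all its entries equal one random variable with law $\mu$. All blocks are filled independently.

Each large block is \emph{active} with probability $\alpha$. In an active block we draw
\begin{itemize}
\item a pair $(a,b)$ from the probability measure $J^{-1}(g/w)\,d\lambda$;
\item a uniformly random dyadic interval $Q'\subset Q$ of length $w(a,b)$;
\item an independent fair bit $\kappa\in\{0,1\}$.
\end{itemize}
The cells $U_i\times V_j$ of this block with $i\oplus j\in Q'$ are called \emph{marked}. They are filled with
\[
 \begin{pmatrix}a&b\\ b&a\end{pmatrix}\ \text{ if }\kappa\langle i,j\rangle\text{ is even},\qquad
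 \begin{pmatrix}b&a\\ a&b\end{pmatrix}\ \text{ otherwise}.
\]
Each unmarked cell of a large block, active or not, is filled with a single independent value, drawn from the probability measure proportional to $\mu-\beta\lambda_1$.

For a given cell of a large block and a Borel set $C\subset\R^2$, the probability that the cell is marked and $(a,b)\in C$ equals
\[
 \frac\alpha J\int_C\frac gw\cdot\frac wg\,d\lambda=\beta\lambda(C).
\]
Each of its entries therefore has law $\beta\lambda_1+(\mu-\beta\lambda_1)=\mu$. We have defined a matrix $H\in\mathcal S(d)$ with the required marginals.

\medskip\noindent\emph{Step 3. The fluctuation.}
Write $H=A+B$, where $A$ is obtained by replacing each entry with the average over its cell. The matrix $A$ does not depend on the bits $\kappa$. The matrix $B$ vanishes outside the marked cells, and on a marked cell it equals
\[
 (-1)^{\kappa\langle i,j\rangle}\,\frac{a-b}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
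\]
Vectors in the range of $A$ are constant on each pair. Vectors in the range of $B$ sum to zero on each pair and vanish on the singleton. Hence $AB=BA=0$. For $\chi(t)=\min(|t|/\sqrt\gamma,1)$ it follows that
\[
 \tr\chi(H)=\tr\chi(A)+\tr\chi(B).
\]

Exactly one block is active with probability $K\alpha(1-\alpha)^{K-1}\ge\eps/128$. On this event the marked indices $(i,j)$ form $h/w$ dyadic squares of side $w$, with disjoint sets of rows and of columns. Consider the orthonormal vectors $(e_u-e_{u'})/\sqrt2$, one for each pair $\{u<u'\}$. In these coordinates $B$ consists of the $h/w$ squares and their transposes, with entries $(-1)^{\kappa\langle i,j\rangle}(a-b)$.

If $\kappa=0$, each square has rank one, so $\tr\chi(B)\le2h/w\le h$. If $\kappa=1$, each square is $a-b$ times a Hadamard matrix. Then $B$ has $2h$ nonzero eigenvalues, all of modulus $\sqrt w\,|a-b|\ge\sqrt\gamma$, so $\tr\chi(B)=2h$. Conditioning on everything except the bits, we get
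\[
 \Var\int\chi\,dL_n^H\ge\frac\eps{128}\Big(\frac h{2n}\Big)^2\ge2^{-17}\eps^5 .
\]
The function $1-\chi$ belongs to $C_c(\R)$ and does not depend on $n$, so the sequence is not concentrated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lind} ii)]
Fix $\eps>0$ and put $\delta=\eps\sqrt{n/d_n}$. In Lemma~\ref{L:var}, split $w_r=w_r^-+w_r^+$ according to whether $\min(|H_a|,1)\le\delta$ or not. Then $w_r^-\le d_n\delta^2/n=\eps^2$, and so $\min(w_r,1)^2\le2\eps^2w_r+2w_r^+$. Summing over the blocks gives
\[
 S\le2\eps^2\,n\E y_n^2+2n\,\E\, y_n^2\I{y_n>\delta}.
\]
Letting $n\to\infty$ and then $\eps\to0$, we find that $S\to0$. Hence $\Var F_z(H_n)\to0$ for every $z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:heavy}]
Subtracting a median of $x$ from all entries changes the matrix by rank at most one. Since $\E|x|<\infty$ and $l$ is slowly varying and unbounded, it replaces $l$ by an asymptotically equivalent function. We may thus apply Theorem~\ref{T:Lind} to $x_n=x/b_n$, assuming that $0$ is a median of $x$.

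Recall that $\p(|x|>t)=o(l(t)/t^2)$ (see \cite[Remark 5.1]{Pol}). Therefore $n\p(|x_n|>1)\to0$ and $n\E y_n^2\to1$. Put $t_n=b_n\sqrt{n/d_n}$ and note that $t_n\ge b_n/\sqrt n\to\infty$. By slow variation, the expression in \eqref{eq:L} equals
\[
 \frac n{b_n^2}\big(l(b_n)-l(\eps t_n)\big)_++o(1)=\Big(1-\frac{l(t_n)}{l(b_n)}\Big)_++o(1).
\]
So \eqref{eq:L} is equivalent to \eqref{eq:heavy}, which proves the first assertion.

If $d_n=O(n)$, then \eqref{eq:heavy} holds by slow variation. Conversely, suppose that $\limsup d_n/n=\infty$. Choose $n_1<n_2<\cdots$ so that, with $B_j=\sqrt{2^jn_j}$ and $B_0=1$,
\[
 d_{n_j}\ge4^jn_j,\qquad n_j\ge8^j,\qquad 2^{-j}B_j\ge B_{j-1}.
\]
Let $x$ be symmetric, with
\[
 t^2\,\p(|x|=t)=2^{j-1}/j\qquad\text{for }t=2^{-i}B_j,\quad0\le i<j,\quad j\ge1 .
\]
For each $j$ these probabilities sum to at most $4^j/n_j\le2^{-j}$. We put the remaining mass at zero.

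We have $l(B_j)=2^j-1$ and $l(2^{-j}B_j)=2^{j-1}-1$. Each interval $(t,2t]$ contains at most one atom of $|x|$, so $l(2t)/l(t)\to1$. Thus $l$ is slowly varying and unbounded. Since $n_jl(B_j)/B_j^2\to1$, we have $b_{n_j}\sim B_j$, and hence $t_{n_j}\le(1+o(1))2^{-j}B_j$. Consequently $\limsup_j l(t_{n_j})/l(b_{n_j})\le1/2$, and $(d_n)$ is not admissible for $x$.
\end{proof}

\end{document}
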